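# Can One Local Identity Give Exact Neural Networks for the Insideness of a Digital Jordan Curve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Telling the inside of a closed curve from its outside is an elementary form of image segmentation. Villalobos et al. (2020) give a feed-forward network with $O(CMN)$ neurons for this task, where the $M\times N$ image contains one digital Jordan curve that avoids the border and $C$ bounds the number of crossings along a ray. We give a simpler, self-contained proof of their theorem under the same assumptions. We label $2\times2$ blocks instead of pixels and show that adjacent labels satisfy one local identity. The identity is itself a ReLU network with $5MN$ neurons, which can be run recurrently or as a feed-forward network of depth $O(N)$. Summing it gives a three-layer convolutional network with $O(CMN)$ neurons. No form of the Jordan curve theorem is assumed.

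## 1 Introduction

Whether a point is surrounded by a contour can depend on parts of the image that are arbitrarily far away. This makes *insideness* a useful test of how a visual system handles spatial relations (Ullman, 1984), and it raises the question of how small a network can decide it exactly.

The main theorem of Villalobos et al. (2020, Theorem 1), a work we call *the memo*, states that a feed-forward network with $O(CMN)$ neurons suffices. Its proof takes as known that a ray changes region whenever it crosses the curve. It then sorts the contacts between ray and curve into five cases, relates them to an inner product of two rows, and adapts a parity network of Shalev-Shwartz et al. (2017). A separate flood-fill construction gives a recurrent network with $O(MN)$ neurons. The journal version (Villalobos et al., 2021) implements the same two algorithms with dilated convolutions and small recurrent units. We know of no simpler proof of the feed-forward theorem.

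In this paper, we start from the correct segmentation and ask where it changes. When the labels are placed on $2\times2$ blocks, they change exactly across the edges of the curve. We prove this from the definitions, with no case analysis. Both of the memo's theorems then follow from $|a-b|=[a-b]_++[b-a]_+$, where $[x]_+=\max(x,0)$ is the ReLU (Section 3). The proof needs no notion of crossing, no bound on a count, and no imported parity network, and it removes the factor $C$.

The memo's network also has only three convolutional layers, although its theorem does not mention depth. We recover this stronger form from the same identity in Section 4, where we also repair a bound in the original argument.

Several ingredients are classical. The product of vertically adjacent pixels and the three-layer layout come from the memo. Toggling a bit along a row is the edge flag method of Ackland & Weste (1981). Our lemma is a form of the digital Jordan curve theorem (Rosenfeld, 1979). Its second step is a standard argument with boundaries modulo 2, in the tradition of Alexander (1920). Its third step is the usual parity argument for polygons (Courant & Robbins, 1941), used on grids by Nguyen & Cook (2010). Our contribution is the short route from these ideas to the networks.

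## 2 Insideness

We use the memo's definitions, phrased in terms of graphs. Let $\boldsymbol X\in\{0,1\}^{M\times N}$ be an image, padded with zeros to all of $\mathbb Z^2$. We regard pixels as vertices of the square grid, with edges between horizontal and vertical neighbors. The *cell* $(m,n)$ is the unit square whose corners are the four pixels $\{m,m+1\}\times\{n,n+1\}$.

Throughout, the pixels of value 1 form a *digital Jordan curve* that avoids the border of the image. That is, they induce a single cycle $\Gamma$ in the grid. In particular, a grid edge belongs to $\Gamma$ exactly when both its ends have value 1.

Pixels of value 0 are *background* pixels. A *background path* is a sequence of background pixels in which consecutive ones are corners of a common cell, so diagonal steps are allowed. A background pixel is *outside* if a background path joins it to the border, and *inside* otherwise. All padding pixels are outside. By definition,

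$$\text{if a cell has an outside corner, then all its background corners are outside.}\tag{1}$$

A network *solves insideness* for $\boldsymbol X$ if it outputs a binary $M\times N$ matrix that is 1 at outside pixels and 0 at inside pixels. Either value is allowed on the curve.

## 3 The Toggling Neural Network

We first derive a local rule for the segmentation and then write it with ReLUs.

### 3.1 The Toggling Algorithm

**Definition 1.** A cell is *enclosed* if none of its corners is outside. Let $I_{m,n}=1$ if the cell $(m,n)$ is enclosed, and $I_{m,n}=0$ otherwise.

By (1), a background pixel $(m,n)$ is outside exactly when $I_{m,n}=0$. It therefore suffices to output $1-I_{m,n}$. Note that $I_{m,0}=0$.

The cells $(m,n-1)$ and $(m,n)$ share a vertical edge. The indicator that this edge belongs to $\Gamma$ is

$$A_{m,n}=X_{m,n}X_{m+1,n}=[X_{m,n}+X_{m+1,n}-1]_+.\tag{2}$$

**Lemma 1.** For all $m,n$,

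$$I_{m,n}=|I_{m,n-1}-A_{m,n}|.\tag{3}$$

*Proof.* Let $D$ be the set of grid edges that separate an enclosed cell from a non-enclosed one. It suffices to show that $D$ is the edge set of $\Gamma$.

**Step 1: every edge of $D$ belongs to $\Gamma$.** An end of such an edge is a corner of an enclosed cell, so it is not outside. It also shares a cell with an outside pixel, so by (1) it is not background. Hence both ends have value 1.

**Step 2: $D$ is empty or all of $\Gamma$.** As we go once around the four cells at a pixel, $I$ changes an even number of times. So no pixel meets exactly one edge of $D$. By Step 1, if $D$ contains an edge of the cycle $\Gamma$, it contains the next one, and hence all of them.

**Step 3: $D$ is not empty.** Since $I_{m,0}=0$, we only need to find one enclosed cell. Call the cell $(m,n)$ even or odd according to the parity of $\sum_{j\le n}A_{m,j}$.

At a background pixel $(m,n)$, this sum equals $\sum_{j<n}A_{m-1,j}$ for the two cells above the pixel and $\sum_{j<n}A_{m,j}$ for the two below. Together these two numbers count the edges by which $\Gamma$ enters or leaves the half-row $\{(m,j):j<n\}$. A cycle leaves a set as often as it enters, so all four cells have the same parity.

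This parity is constant along a background path, because consecutive pixels share a cell. Every outside pixel is joined through the padding to column 0, where the cells are even. Thus every odd cell is enclosed. Finally, $\Gamma$ has a vertical edge, and one of the two cells beside it is odd. $\square$

### 3.2 Toggling Network

For $1\le m\le M$ and $1\le n\le N$, take the neuron $A_{m,n}$ of (2) and four more:

$$
\begin{aligned}
U_{m,n}&=[H_{m,n-1}-A_{m,n}]_+, &\qquad H_{m,n}&=[U_{m,n}+V_{m,n}]_+,\\
V_{m,n}&=[A_{m,n}-H_{m,n-1}]_+, &\qquad Y_{m,n}&=[1-H_{m,n}]_+,
\end{aligned}\tag{4}
$$

where $H_{m,0}=0$. These equations say that $H_{m,n}=|H_{m,n-1}-A_{m,n}|$. Lemma 1 and induction on $n$ give $H_{m,n}=I_{m,n}$, so the output is $Y_{m,n}=1-I_{m,n}$, as required.

The connections in (4) are acyclic, so this is a feed-forward network, with skip connections from the neurons $A_{m,n}$.

We can also run it recurrently. Start with $\boldsymbol H=0$ and update all pixels in parallel, reading $H_{m,n-1}$ from the previous iteration. By the same induction, the first $t$ columns are correct after $t$ iterations. We have proved the following.

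**Theorem 1.** *For all $M,N$, there is a feed-forward ReLU network with $5MN$ neurons, depth $O(N)$ and skip connections that solves insideness for every $M\times N$ image of a digital Jordan curve avoiding the border. A recurrent convolutional ReLU network with $5MN$ neurons does the same in $N$ iterations.*

This contains Theorems 1 and 2 of the memo as they are stated there.

## 4 The Counting Neural Network

To reduce the depth to three, we replace the successive toggles by one sum.

### 4.1 The Counting Algorithm

A *run* is a maximal horizontal segment of curve pixels. It meets exactly two vertical edges of $\Gamma$, one at its leftmost pixel and one at its rightmost pixel (these pixels may coincide). As in the memo, the run is a *crossing* if one of these edges goes up and the other goes down.

Let the integer $C\ge1$ bound the number of crossings in each row. Any bound on the crossings of horizontal rays will do, since the ray from the left border meets every run of its row.

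By Lemma 1, $I_{m,n}\equiv\sum_{j\le n}A_{m,j}\pmod 2$. We keep this sum small by changing some signs. Define

$$B_{m,n}=[X_{m,n-1}+X_{m,n}+X_{m+1,n}-2]_+,\qquad T_{m,n}=\sum_{j=1}^{n}(A_{m,j}-2B_{m,j}).\tag{5}$$

In $T_{m,n}$, a downward edge counts $+1$ if it is at the leftmost pixel of its run, and $-1$ otherwise. A complete run therefore contributes $\pm1$ if it is a crossing and $0$ if it is not. At most one run is cut short at column $n$, and it contributes $0$ or $1$. Hence

$$T_{m,n}\equiv I_{m,n}\pmod 2,\qquad |T_{m,n}|\le C+1.\tag{6}$$

### 4.2 Counting Network

Let $K$ be the even number in $\{C+1,C+2\}$. For integers $0\le t\le 2K$,

$$t\bmod 2=[t]_++2\sum_{r=1}^{2K-1}(-1)^r[t-r]_+,\tag{7}$$

because the right side vanishes at 0 and has slopes $1,-1,1,\dots$ on successive unit intervals.

The first layer consists of the two channels $\boldsymbol A$ and $\boldsymbol B$. The second and third layers are

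$$R_{m,n,r}=[T_{m,n}+K-r]_+\qquad(0\le r<2K),$$

$$Y_{m,n}=\Big[1-R_{m,n,0}-2\sum_{r=1}^{2K-1}(-1)^rR_{m,n,r}\Big]_+.$$

The sum $T_{m,n}$ is linear in the first layer and needs no neuron of its own. With zero padding, the three layers are convolutions with kernels of sizes $2\times2$, $1\times N$ and $1\times1$, and they contain $(2K+3)MN$ neurons. By (6), we may apply (7) to $t=T_{m,n}+K$, which gives $Y_{m,n}=1-I_{m,n}$. This proves the memo's main theorem together with its architecture.

**Theorem 2.** *For all $M,N$ and every integer $C\ge1$, there is a three-layer convolutional ReLU network with at most $(2C+7)MN$ neurons that solves insideness for every $M\times N$ image of a digital Jordan curve that avoids the border and has at most $C$ crossings in each row.*

## 5 Conclusion

For a digital Jordan curve avoiding the border, the label of a cell changes exactly across the edges of the curve. Applying this identity column by column gives exact networks with five neurons per pixel. Summing it gives an exact three-layer network with $O(C)$ neurons per pixel. These results concern the existence of weights and do not address whether training finds them.

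## References

B. D. Ackland and N. H. Weste. The edge flag algorithm: a fill method for raster scan displays. *IEEE Transactions on Computers*, C-30:41–48, 1981.

J. W. Alexander. A proof of Jordan's theorem about a simple closed curve. *Annals of Mathematics*, 21:180–184, 1920.

R. Courant and H. Robbins. *What Is Mathematics?* Oxford University Press, 1941.

P. Nguyen and S. Cook. The complexity of proving the discrete Jordan curve theorem. arXiv:1002.2954, 2010.

A. Rosenfeld. Digital topology. *American Mathematical Monthly*, 86:621–630, 1979.

S. Shalev-Shwartz, O. Shamir, and S. Shammah. Failures of gradient-based deep learning. arXiv:1703.07950, 2017.

S. Ullman. Visual routines. *Cognition*, 18:97–159, 1984.

K. M. Villalobos, J. Dozier, V. Štih, A. Francl, F. Azevedo, T. Poggio, T. Sasaki, and X. Boix. Can deep neural networks do image segmentation by understanding insideness? CBMM Memo No. 95, 2020.

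K. Villalobos, V. Štih, A. Ahmadinejad, S. Sundaram, J. Dozier, A. Francl, F. Azevedo, T. Sasaki, and X. Boix. Do neural networks for segmentation understand insideness? *Neural Computation*, 33:2511–2549, 2021. arXiv:2201.10664.

## A Why the Count Has Signs

This appendix is not used in the proofs. The memo bounds the unsigned sum $\sum_jA_{m,j}$ by the largest number of crossings on a horizontal or vertical ray. That inequality can fail, as the following curve shows (`#` marks value 1).

```
.............
.###.###.###.
.#.###.###.#.
.#.........#.
.###########.
.............
```

Every row and column has at most two crossings, but six edges of the curve join the second row to the third. Extending the wave makes this number arbitrarily large while $C$ remains 2. The channel $\boldsymbol B$ in (5) cancels the excess, so Theorem 2 holds with the memo's stated definition of $C$.

If $C$ is instead defined as a bound on the unsigned sum, Theorem 2 still applies, since every crossing has a downward edge. Under that definition, the channel $\boldsymbol B$ and the discussion of runs can be omitted.
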